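# Sherali-Adams, Lasserre and the Ordering Principle with unique witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degree needed to refute the Ordering Principle when each element must name exactly one smaller element. This is the situation in the binary encoding and in the unary encoding with equalities. Our bounds hold for both partial and linear orders on $n$ elements.

We begin with Sherali-Adams (SA), where the usual unary encoding needs linear rank. We prove that the rank is $\Theta(\sqrt n)$ with equalities, and $\Theta(\sqrt{n\log n})$ in binary (for $n$ a power of 2). These results contradict the upper bounds of $2$ and $2\log n$ stated by Dantchev, Galesi, Ghani and Martin, and we locate the faulty step in their argument.

We then turn to SA+Squares and Lasserre (Sum-of-Squares). With equalities, the degree in both systems is $\Theta(n^{1/3})$. In binary it lies between $\Omega(n^{1/3})$ and $O((n\log n)^{1/3})$, which is polynomially below Potechin's lower bound $\Omega(n^{1/2-\epsilon})$ for the unary encoding.

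The results with equalities are endpoints of two tight trade-offs. If a refutation may have degree at most $t\ge 3$ in the witness variables, then its least possible total degree is $\Theta(n/t+\sqrt n)$ in SA, and $\Theta(\sqrt{n/t}+n^{1/3})$ in the other two systems.

## 1. Introduction

A first-order sentence without finite models gives a family of propositional contradictions [20], once we decide how to express its existential witnesses. Dantchev, Galesi, Ghani and Martin [5] compare three choices. The *unary* encoding asserts $\sum_i w_{i,j}\ge1$, where $w_{i,j}$ says that $i$ is a witness for $j$. The encoding *with equalities* asserts $\sum_i w_{i,j}=1$. The *binary* encoding spells out the witness in $\log n$ bits.

In the last two encodings the witness is a function of $j$, and a semialgebraic refutation can iterate it. Multiplying by $\sum_i w_{i,j}$ changes nothing, but it passes from $j$ to the witness of $j$. A further multiplication passes to the witness of that witness. This suggests a quantitative question:

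> How much degree does a refutation save if it may follow the witnesses $t$ times?

We answer this for the Ordering Principle, whose negation says that a finite order has no minimal element. Following $t$ witnesses saves a factor of $t$ in SA and a factor of $\sqrt t$ in Lasserre, until the cost of following them dominates. Up to constants, no larger saving is possible.

The answer conflicts with Theorem 7.2 and Corollary 7.3 of [5] (see also [6]), according to which the SA rank is at most $2$ with equalities and at most $2\log n$ in binary. Those two rank bounds are incorrect, as Remark 6.3 explains. The accompanying polynomial size bounds remain true, because SA simulates Resolution.

## 2. Overview of the results

We write $\mathrm{OP}_n$ for the unary encoding, $\text{Eq-OP}_n$ for the encoding with equalities and $\text{Bin-OP}_n$ for the binary encoding. When the order is required to be linear, LOP replaces OP. The *witness degree* of a refutation is its degree in the variables $w_{i,j}$.

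| degree for LOP | unary | with equalities | binary |
|---|---|---|---|
| SA | $\Theta(n)$ [7] | $\Theta(\sqrt n)$ | $\Theta(\sqrt{n\log n})$ |
| SA+Squares | $\Theta(n)$ [5] | $\Theta(n^{1/3})$ | $\Omega(n^{1/3})$, $O((n\log n)^{1/3})$ |
| Lasserre | $\Omega(n^{1/2-\epsilon})$, $O(\sqrt n\log n)$ [17] | $\Theta(n^{1/3})$ | $\Omega(n^{1/3})$, $O((n\log n)^{1/3})$ |

*Table 1. The last two columns are proved in this paper, and hold for OP as well.*

### 2.1. Sherali-Adams

The Ordering Principle has Resolution refutations of polynomial size [21], also in binary [5]. Versions of it with narrow clauses need linear Resolution width [3] and linear Polynomial Calculus degree [10]. Mouli [14] proves Polynomial Calculus lower bounds for a lifted form of the binary encoding. In bounded arithmetic, the version with a witness function is known as the Herbrandized Ordering Principle [4].

Dantchev, Martin and Rhodes [7] proved that the unary encoding has SA rank $n-2$. Fleming, Gál, Imrek and Marciot [9] have recently proved SA lower bounds that allow weakenings of the axioms. The standard valuation for the unary encoding takes a random linear order and treats every smaller element as a witness. It violates the equalities, so it does not apply to our encodings.

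**Our Results.**

**Theorem 2.1.** *For $3\le t\le n$, the least degree of an SA refutation of $\text{Eq-OP}_n$ with witness degree at most $t$ is $\Theta(n/t+\sqrt n)$. With no restriction on witness degree, the SA rank is $\Theta(\sqrt n)$. For $n$ a power of 2, the SA rank of $\text{Bin-OP}_n$ is $\Theta(\sqrt{n\log n})$. The same statements hold for LOP.*

### 2.2. SA+Squares and Lasserre

The system SA+Squares [5, 13] lies between SA and Lasserre. It needs linear degree to refute $\mathrm{LOP}_n$ [5]. Potechin [17] showed that Lasserre degree $O(\sqrt n\log n)$ suffices, and that $\Omega(n^{1/2-\epsilon})$ is necessary for every $\epsilon>0$.

**Our Results.** With unique witnesses, both systems go below Potechin's lower bound.

**Theorem 2.2.** *The following hold in both SA+Squares and Lasserre. For $3\le t\le n$, the least degree of a refutation of $\text{Eq-OP}_n$ with witness degree at most $t$ is $\Theta(\sqrt{n/t}+n^{1/3})$. With no restriction on witness degree, it is $\Theta(n^{1/3})$. For $n$ a power of 2, the least degree for $\text{Bin-OP}_n$ is $\Omega(n^{1/3})$ and $O((n\log n)^{1/3})$. The same statements hold for LOP.*

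All implied constants in these two theorems are absolute.

### 2.3. Main technical contributions

The upper bounds imitate known algorithms for local search, which first find a low element and then walk downwards from it. The randomised algorithm is due to Aldous [2]. The quantum one is due to Aaronson [1] and uses the minimum finding of Dürr and Høyer [8]. We turn these strategies into exact derivations.

The main work is in the lower bounds. We build genuine finite orders in which exactly $a\ge1$ elements lack a witness. The number of copies of any small pattern is a polynomial in $a$, and we evaluate it at $a=0$. Evaluation at an impossible parameter is familiar from Grigoriev's knapsack bound [12] and from [16].

To prove that squares get non-negative values, we first use symmetry to pass to flags, as in [16, 18, 19]. As in [17], the argument ends with an inequality in one variable. The new ingredient is the construction that connects these two steps. We divide the order into bundles of random sizes. The contributions that may be negative then turn out to be those of a lowest bundle *of size zero*. Polynomial extrapolation bounds them by the contributions of lowest bundles of positive size.

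### 2.4. Structure of the paper

Section 3 has the definitions and Section 4 the upper bounds. Section 5 constructs the valuations. We prove the SA lower bounds in Section 6 and the Lasserre lower bounds in Section 7. Section 8 contains some final remarks.

## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. Logarithms are to base 2. For the binary encoding, $n$ is a power of 2 and each $a\in[n]$ is identified with a bit string $a_1\dots a_{\log n}$.

### 3.1. The refutation systems

Identities are taken modulo $x^2=x$ for every variable $x$, and degrees are measured before this reduction. A *literal* is $x$ or $\bar x=1-x$, and a *term* is a product of literals. A clause $l_1\vee\dots\vee l_r$ stands for $\sum_i l_i-1\ge0$, and its *falsifying term* is $\prod_i\bar l_i$. An equality stands for two inequalities.

A refutation of $q_1\ge0,\dots,q_m\ge0$ is an identity
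$$s_0+\sum_i s_iq_i=-1 .$$
In SA each $s_i$ is a non-negative combination of terms. In SA+Squares, $s_0$ may also contain squares of polynomials. In Lasserre, every $s_i$ may contain squares. (Allowing only squares at most doubles the degree, since a term equals its square.) The degree of a refutation is the largest degree of a summand. The SA rank of [5] is the least SA degree minus one.

### 3.2. The encodings

The variable $v_{i,j}$ says that $i$ is below $j$. Every encoding has the clauses
$$\neg v_{i,i},\qquad \neg v_{i,j}\vee\neg v_{j,k}\vee v_{i,k}\qquad(i,j,k\in[n]).$$
The LOP versions also have $v_{i,j}\vee v_{j,i}$ for $i\ne j$. The encoding with equalities adds
$$\neg w_{i,j}\vee v_{i,j},\qquad \sum_{i\in[n]}w_{i,j}=1 .$$
The binary encoding adds instead
$$\bigvee_{h\in[\log n]}\omega_{h,j}^{1-a_h}\ \vee\ v_{a,j}\qquad(a,j\in[n]),$$
where $\omega^1=\omega$ and $\omega^0=\neg\omega$. These are the encodings of [5], up to reversing the order. It suffices to prove upper bounds for OP and lower bounds for LOP.

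### 3.3. Derivations

Call a polynomial *null* if it is the falsifying term of a clause, or is $\sum_i w_{i,j}-1$. Write $p\succeq q$ if $p-q$ is a sum of non-negative multiples of terms and of products $gZ$, with $Z$ null and $g$ any polynomial. Write $p\succeq^+q$ if summands $Tg^2$, with $T$ a term, are allowed as well. We call such a sum a *derivation*, and measure its degree and witness degree summand by summand.

**Lemma 3.1.** *A derivation of $-1\succeq0$ (respectively $-1\succeq^+0$) of degree $d$ and witness degree $t$ gives an SA (respectively SA+Squares) refutation of degree at most $2d+1$ and witness degree at most $2t+1$.*

*Conversely, an SA (respectively Lasserre) refutation gives a derivation of $-1\succeq0$ (respectively $-1\succeq^+0$). Here the witness degree does not grow, and the degree grows by at most the largest width of a clause.*

*Proof.* Let $Z$ be the falsifying term of a clause and let $m$ be a monomial. Then $mZ$ is a term, and $-mZ=mZ\,(\sum_i l_i-1)$. Also $Tg^2=(Tg)^2$. This proves the first part.

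For the second, $\sum_i l_i-1+Z$ is non-negative on all assignments. So it is a non-negative combination of terms in the variables of the clause. ∎

## 4. The upper bounds

We work with $\text{Eq-OP}_n$. Let $r_x=\frac1n\sum_y v_{y,x}$, the fraction of elements below $x$. Both $r_x$ and $1-r_x$ are non-negative combinations of literals.

**Lemma 4.1.** *For every $x\in[n]$:*

1. *$r_x\succeq t/n$, in degree $t+O(1)$ and witness degree $t$;*
2. *$\frac1n\sum_y v_{y,x}r_y\preceq\frac12r_x^2$, in constant degree and witness degree $0$.*

*Proof.* Suppose a polynomial in a bounded set of variables is non-negative whenever the clauses on those variables hold. Then it is $\succeq0$, as one sees by expanding it in the terms that assign all those variables. For all $x,y,z$, irreflexivity, transitivity and the witness clause therefore give
$$w_{y,x}\,(v_{z,x}-v_{z,y}-\mathbf 1_{z=y})\succeq0,\qquad v_{y,x}v_{z,x}\succeq v_{y,x}v_{z,y}+v_{z,x}v_{y,z}.$$
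Summing the second inequality over $y$ and $z$ gives (2). Summing the first over $z$ gives $w_{y,x}(r_x-r_y-1/n)\succeq0$. Hence
$$r_x-\frac tn\ \succeq\ \sum_y w_{y,x}\Big(r_x-\frac tn\Big)\ \succeq\ \sum_y w_{y,x}\Big(r_y-\frac{t-1}n\Big),$$
and (1) follows by induction from $r_y\succeq0$. ∎

**Theorem 4.2.** *For $1\le t\le n$, there are derivations from $\text{Eq-OP}_n$, of witness degree at most $t$, of $-1\succeq0$ in degree $O(t+n/t)$ and of $-1\succeq^+0$ in degree $O(t+\sqrt{n/t})$.*

*Proof.* We treat both cases together, writing $\succeq$ for either relation. Call a polynomial *positive* if it is a non-negative combination of terms (first case) or of products $Tg^2$ (second case). Inequalities may be multiplied by positive polynomials.

We need a polynomial $\alpha(u)$ with $\alpha(0)=1$, and a small $\delta>0$, such that
$$\alpha(u),\qquad \beta(u)=\frac{1-\alpha(u)}u,\qquad \delta-u\alpha(u)$$
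all become positive when $r_x$ is substituted for $u$.

In the first case take $\alpha=(1-u)^m$ and $\delta=1/(m+1)$. Then $\beta=\sum_{i<m}(1-u)^i$. Moreover $(m+1)u\alpha$ is one summand in the binomial expansion of $(u+(1-u))^{m+1}=1$, and the other summands are positive. The degree is $O(1/\delta)$.

In the second case take $\delta=1/m^2$, and let $\alpha$ be the polynomial of degree $m-1$ with
$$\alpha(\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2 .$$
All three polynomials are non-negative on $[0,1]$. By the Markov–Lukács theorem [22, §1.21], such a polynomial equals $g^2+u(1-u)h^2$ or $ug^2+(1-u)h^2$, with summands of degree at most its own. So all three become positive, in degree $O(1/\sqrt\delta)$.

Choose $\alpha_i,\beta_i$ in this way, with $m$ least such that $\delta_i\le\frac12(3/4)^i$. Define positive polynomials by $\rho_0(y)=1/n$ and
$$\rho_{i+1}(y)=\rho_i(y)\alpha_i(r_y)+\frac1n\sum_x\rho_i(x)\beta_i(r_x)v_{y,x}.$$
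Since $\alpha_i+u\beta_i=1$, we have $\sum_y\rho_i(y)=1$ identically. Put $E_i=\sum_x\rho_i(x)r_x$. By Lemma 4.1(2),
$$E_{i+1}\preceq\sum_x\rho_i(x)\Big(r_x\alpha_i(r_x)+\frac{r_x^2\beta_i(r_x)}2\Big)=\sum_x\rho_i(x)\,\frac{r_x+r_x\alpha_i(r_x)}2\preceq\frac{E_i+\delta_i}2 .$$
As $E_0\preceq1$, it follows that $E_i\preceq(3/4)^i$. But Lemma 4.1(1) gives $E_i\succeq t/n$. This is a contradiction at the first $i$ with $(3/4)^i<t/n$.

The degrees of the rounds grow geometrically. They sum to $O(n/t)$ in the first case and $O(\sqrt{n/t})$ in the second. Witness variables occur only in the use of Lemma 4.1(1). ∎

**Corollary 4.3.** *$\text{Bin-OP}_n$ has SA rank $O(\sqrt{n\log n})$ and SA+Squares degree $O((n\log n)^{1/3})$.*

*Proof.* As in [5], substitute $\prod_h\omega_{h,j}^{a_h}$ for $w_{a,j}$. Null polynomials become null or zero. The two degrees become $O(t\log n+n/t)$ and $O(t\log n+\sqrt{n/t})$. Now optimise $t$ and apply Lemma 3.1. ∎

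For the upper bounds with equalities in Theorems 2.1 and 2.2, apply Theorem 4.2 with the smaller of $\lfloor(t-1)/2\rfloor$ and $\lceil\sqrt n\rceil$ (respectively $\lceil n^{1/3}\rceil$), and then Lemma 3.1.

## 5. Valuations from counting

### 5.1. Structures and counts

A *structure* is a finite linear order in which some elements have a *pointer* to a smaller element, at most one each. An *embedding* is an injection that preserves the order and sends pointers to pointers. The image may carry further pointers. Let $[P,X]$ be the number of embeddings of $P$ in $X$.

Fix $k\le n$ and $t\ge1$. A structure is *small* if it has at most $k$ elements and at most $t$ pointers.

**Definition 5.1.** A *$(k,t)$-count for $n$* is a real function $C$ on isomorphism types of small structures that satisfies the following, whenever all structures involved are small.

- **(C1)** $C(\emptyset)=1$.
- **(C2)** $\sum_{P'}C(P')=(n-|P|)\,C(P)$, where $P'$ ranges over the $|P|+1$ ways to insert one element into $P$.
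- **(C3)** If $x\in P$ has no pointer, then $\sum_{P'}C(P')=C(P)$. Here $P'$ ranges over the ways to give $x$ a pointer, either to an element of $P$ or to one newly inserted element.

These identities would hold for $[\,\cdot\,,X]$ if $X$ had $n$ elements, all with pointers.

A *$(d,t)$-valuation* is a linear functional $\mathsf{val}$ on polynomials of degree at most $d$ and witness degree at most $t$, with $\mathsf{val}(1)=1$. Within these bounds it must vanish on multiples of the null polynomials of $\text{Eq-LOP}_n$, and on multiples of $w_{i,j}w_{i',j}$ for $i\ne i'$.

A structure $\Delta$ on $S\subseteq[n]$ *matches* a monomial $m$ with indices in $S$ if two conditions hold. First, $i$ is below $j$ for each $v_{i,j}$ in $m$. Second, the pointers of $\Delta$ are exactly the pairs $j\to i$ with $w_{i,j}$ in $m$. Given a count, choose any such $S$ with $|S|\le k$ and put
$$\mathsf{val}(m)=\sum_{\Delta\text{ on }S\text{ matching }m}\frac{C(\Delta)}{(n)_{|S|}}.\tag{5.1}$$

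**Lemma 5.2.** *The value (5.1) does not depend on $S$. If $2d\le k$, it defines a $(d,t)$-valuation that is invariant under permutations of $[n]$.*

*Proof.* Independence of $S$ is (C2), and $\mathsf{val}(1)=1$ is (C1). Invariance is clear.

Multiplying $m$ by literals $\bar v_{i,j}$ restricts the sum to those $\Delta$ that satisfy them. Each $\Delta$ is linearly ordered, and its pointers are unique and go down. So $\mathsf{val}$ vanishes on multiples of falsifying terms and of $w_{i,j}w_{i',j}$.

It remains to show $\sum_i\mathsf{val}(mw_{i,j})=\mathsf{val}(m)$. This is clear if $m$ contains some $w_{i,j}$. Otherwise let $S$ consist of $j$ and the indices of $m$. The indices $i\in S$ contribute the structures in (C3) with no new element. Each of the $n-|S|$ other indices contributes those with a new element, over the denominator $(n)_{|S|+1}$. Now apply (C3). ∎

A $(d,d)$-valuation also serves for $\text{Bin-LOP}_n$ up to degree $d$, through the substitution
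$$\omega_{h,j}=\sum_{a:\,a_h=1}w_{a,j}.\tag{5.2}$$
Under $\mathsf{val}$, a product of $\omega$-literals of $j$ may be replaced by $\sum_{a\in A}w_{a,j}$, where $A$ is the set of values consistent with them. So the resulting functional respects $\omega^2=\omega$ and vanishes on multiples of null polynomials.

### 5.2. Blocks and bundles

Fix $D\ge t+2$. A *composition* of $N$ is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of positive integers with sum $N$. For $a\ge1$ we define a structure $X(a,\sigma)$ made of $a+N$ consecutive *blocks* of $D$ elements each.

- The lowest $a$ blocks are *spare*. The rest form consecutive *bundles* of $\sigma_1,\sigma_2,\dots$ blocks.
- The *hubs* are the top of the last spare block and the top of each bundle.
- An element that is not the bottom of its block points to its immediate predecessor. These pointers are *inner*.
- The bottom of a non-spare block points to the nearest hub below it. These pointers are *outer*.

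Only the $a$ spare bottoms have no pointer.

We count embeddings with transfer matrices. Let $P$ be small, with elements $1<\dots<|P|$. A *typing* declares each pointer of $P$ to be inner or outer, where only a pointer to the immediate predecessor may be inner. Every embedding induces one typing, so fix a typing. The source of an outer pointer is a *tail*, and its target is a *head*.

Scan $X(a,\sigma)$ upwards. The *state* $s$ is the number of elements of $P$ placed so far. It is *tight* if $s+1$ has an inner pointer, and *loose* otherwise. It is *open* if some outer pointer has $\text{head}\le s<\text{tail}$, and *closed* otherwise. The states $0$ and $|P|$ are loose and closed.

At each position we either skip or place the next element of $P$. The embeddings with the given typing are exactly the runs from $0$ to $|P|$ that obey these rules.

1. We skip only in loose states, and the state between two blocks is loose.
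2. Tails are placed only on non-spare bottoms, and heads only on hubs.
3. The state just before a hub is closed.

Rule 1 enforces the inner pointers. Rule 3 says that no hub lies strictly between a head and its tail, so with Rule 2 it enforces the outer pointers.

Let $\mathsf B,\mathsf B',\mathsf M,\mathsf T,\mathsf H$ be the transition matrices for a non-spare bottom, a spare bottom, a middle element, a top that is not a hub, and a hub. The rows of $\mathsf B,\mathsf B'$ and the columns of $\mathsf T,\mathsf H$ are indexed by loose states only. Put
$$K=\mathsf B\mathsf M^{D-2}\mathsf T,\qquad J=\mathsf B'\mathsf M^{D-2}\mathsf T .$$
Both are upper triangular with unit diagonal. Hence the entries of $K^x$ and $J^x$ are polynomials of degree at most $k$ in the integer $x$.

**Lemma 5.3.** *There is an upper triangular matrix $R$ with $\mathsf M^{D-2}\mathsf H=\mathsf M^{D-2}\mathsf TR$. If closed states are listed before open states, it has the block form*
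$$R=\begin{pmatrix}I&*\\0&0\end{pmatrix}.$$

*Proof.* The matrix $\mathsf M$ is triangular, with diagonal entry $1$ at loose states and $0$ at tight states. There are at most $t\le D-2$ tight states. So the rank of $\mathsf M^{D-2}$ is the number of loose states. Since $J$ is invertible, $\mathsf M^{D-2}\mathsf T$ has the same rank, and its columns span the column space of $\mathsf M^{D-2}$. This gives $R$.

Now $R=J^{-1}J^*$, where $J^*=\mathsf B'\mathsf M^{D-2}\mathsf H$ describes the last spare block. In particular $R$ is upper triangular. No run counted by $J$ places a head or a tail. So $J$ is block diagonal with respect to closed and open states.

A run counted by $J^*$ places no tail. If it started in an open state it would break Rule 3, so the open rows of $J^*$ vanish. From a closed state, its only option beyond those of $J$ is to place a head on the hub, and that leads to an open state. So $J^*$ and $J$ agree between closed states. The block form follows. ∎

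Thus a block that ends in a hub has matrix $KR$, or $JR$ if it is spare. Writing $W(\sigma)=K^{\sigma_1}R\,K^{\sigma_2}R\cdots$, we have
$$[P,X(a,\sigma)]=\sum_{\text{typings}}\big(J^aR\,W(\sigma)\big)_{0,|P|}.\tag{5.3}$$
This is a polynomial in $a$. Define $C_\sigma(P)$ to be its value at $a=0$.

**Lemma 5.4.** *If $n=ND\ge k$, then $C_\sigma$ is a $(k,t)$-count for $n$.*

*Proof.* (C1) is clear. The numbers $[P,X(a,\sigma)]$ satisfy (C2) with $n+aD$ in place of $n$, for every $a\ge1$. This polynomial identity remains true at $a=0$.

In (C3), $\sum_{P'}[P',X(a,\sigma)]$ counts the embeddings of $P$ that do not send $x$ to a spare bottom. This restriction changes only $\mathsf B'$. So the number is given by (5.3), with the same $R$ and $W(\sigma)$ and with another unit triangular matrix in place of $J$. At $a=0$ the value is unchanged. ∎

## 6. The SA rank lower bounds

In this section let $D=n$, $\sigma=(1)$ and $C=C_\sigma$. For $n\ge4$, this is a count on all structures with at most $n/2$ elements.

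In $X(a,\sigma)$ every pointer now goes to the immediate predecessor. So $C(P)=0$ unless $P$ is a *path structure*, that is, a sequence of paths lying one above another. A single element counts as a path.

**Lemma 6.1.** *Let $P$ be a path structure with $b\ge1$ paths, $e$ pointers and $b+e\le n/2$ elements. Then*
$$|C(P)|\le\exp\!\big(6(b+e)^2/n\big)\binom{n-e}b .$$
*If each path has at most $n/(40b)$ elements, then $C(P)\ge\frac12\binom{n-e}b$.*

*Proof.* Let $e_i$ and $k_i$ be the numbers of pointers and elements in the lowest $i$ paths. Let $P_{>i}$ consist of the remaining paths. The number of embeddings of $P$ in a single path with $L\ge e$ elements is $\binom{L-e}b$.

The structure $X(a+1,\sigma)$ is a separate path of $n$ elements lying below $X(a,\sigma)$. Hence
$$[P,X(a+1,\sigma)]=\sum_{i=0}^b\binom{n-e_i}i\,[P_{>i},X(a,\sigma)].$$
Evaluate this polynomial identity at $a=0$. As $X(1,\sigma)$ is a path of $2n$ elements, we get
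$$\binom{2n-e}b=\sum_{i=0}^b\binom{n-e_i}iC(P_{>i}).\tag{6.1}$$

To solve this, define polynomials $F_P$ as follows. Let $F_\emptyset=1$. If $P$ is $P^-$ with a path of $j$ elements added on top, let $F_P(0)=0$ and $F_P(x)-F_P(x-1)=F_{P^-}(x-j)$. Then, identically in $x$ and $y$,
$$\binom{x+y-e}b=\sum_{i=0}^b\binom{y-e_i}iF_{P_{>i}}(x).$$
Indeed, the two sides agree at $x=0$, and their backward differences in $x$ agree by induction on $b$. Comparing the case $x=y=n$ with (6.1) shows inductively that $C(P)=F_P(n)$. The case $x=n$, $y=0$ then gives
$$C(P)=\binom{n-e}b-\sum_{i\ge1}\binom{-e_i}iC(P_{>i}).$$

Iterating this recurrence, we obtain
$$C(P)=\binom{n-e}b+\sum_{l=1}^b c_l\binom{n-e+e_l}{b-l}.$$
Here $c_l$ is a sum of products, one for each of the $2^{l-1}$ ways to cut the lowest $l$ paths into consecutive groups. A group with $b'$ paths and $e'$ pointers contributes the factor $-\binom{-e'}{b'}$, whose absolute value is at most $\binom{b'+e'}{b'}$. By Vandermonde's identity, $|c_l|\le2^l\binom{k_l}l\le(2k_l)^l/l!$.

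Since $n-e-b\ge n/2$, we also have
$$\binom{n-e+e_l}{b-l}\le\Big(1+\frac{2e_l}n\Big)^b\binom{n-e}{b-l}\le\exp\Big(\frac{2k_lb}n\Big)\Big(\frac{2b}n\Big)^l\binom{n-e}b .$$
Writing $y_l=2k_lb/n$, we conclude that
$$\left|\frac{C(P)}{\binom{n-e}b}-1\right|\le\sum_{l=1}^b\frac{(2y_l)^l\exp(y_l)}{l!}.$$
The first claim follows from $y_l\le2(b+e)^2/n$. Under the hypothesis of the second, $y_l\le l/20$. The sum is then at most $\sum_{l\ge1}(\exp(1.05)/10)^l<\frac12$. ∎

### 6.1. The encoding with equalities

**Theorem 6.2.** *If $n\ge80d(t+1)$, there is no derivation of $-1\succeq0$ from $\text{Eq-LOP}_n$ with degree $d$ and witness degree $t$.*

*Proof.* By Lemma 5.2, it suffices to show $\mathsf{val}(T)\ge0$ for every term $T$ within these bounds. Replace each $\bar w_{i,j}$ by $\sum_{i'\ne i}w_{i',j}$. Then $\mathsf{val}(T)$ is a non-negative combination of values $C(P)$, where $P$ has at most $2d$ elements and $t$ pointers. These values are non-negative by Lemma 6.1. ∎

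Witness degree never exceeds degree. So Lemma 3.1 turns this theorem into the lower bound $\Omega(n/t+\sqrt n)$ of Theorem 2.1.

**Remark 6.3.** The proof of Theorem 7.2 in [5] passes to a symmetric point of the lifted polytope. At that point, for distinct $i,j,k$,
$$w_{i,j}v_{i,j}+(n-2)\,w_{k,j}v_{i,j}=v_{i,j}.$$
The proof then multiplies this equation by $w_{k,j}$ and deduces $w_{k,j}v_{i,j}=0$. But the equation uses the symmetry of the point, and does not follow from the constraints alone, so it cannot be lifted. Our valuation is symmetric and gives the three monomials the values $\frac1{n-1}$, $\frac{n-3}{2(n-1)(n-2)}$ and $\frac12$.

### 6.2. The binary encoding

A binary term may read a few bits from each of many pointers. We show that such pointers rarely join up into long paths.

**Theorem 6.4.** *For large $n$, there is no derivation of $-1\succeq0$ from $\text{Bin-LOP}_n$ of degree $d=\lfloor\frac1{30}\sqrt{n\log n}\rfloor$.*

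*Proof.* We use (5.2) and show $\mathsf{val}(T)\ge0$ for every non-zero term $T$ of degree at most $d$.

Call $x$ *heavy* if $T$ fixes more than $\frac1{10}\log n$ bits of its pointer. Call it *light* if it is not heavy and $T$ fixes at least one of those bits. There are at most $10d/\log n$ heavy elements. Each light $x$ has a set $A_x$ of at least $n^{0.9}$ permitted targets.

Expand $\mathsf{val}(T)$ over the targets of the heavy elements. For each choice, let $S$ consist of those targets and the elements mentioned by $T$, so that $|S|\le2d$. Expand further over the orders on $S$ consistent with $T$. Each case is a structure $\Delta$ on $S$ that carries the heavy pointers.

A *completion* of $\Delta$ gives each light $x$ a pointer into $A_x$, inserting the target if it lies outside $S$. It suffices to prove that
$$\sum_{\Delta'}\frac{C(\Delta')}{(n)_{|\Delta'|}}\ge0,$$
where $\Delta'$ ranges over the completions of $\Delta$. Only path structures contribute, so we assume $\Delta$ is one and consider only such completions.

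In a completion, some set $\Lambda$ of light elements point to their predecessors in $\Delta$. Every other light element gets a new element inserted directly below it. The isomorphism type depends only on $\Lambda$. It has at most $3d$ elements, a fixed number $e$ of pointers, and $b_\Lambda=b_\emptyset-|\Lambda|\le2d$ paths.

Let $N_\Lambda$ be the number of completions with a given $\Lambda$, and put
$$\pi(\Lambda)=\frac{N_\Lambda\binom{n-e}{b_\Lambda}}{(n)_{e+b_\Lambda}}=\frac{N_\Lambda\,(n-e)!}{n!\ b_\Lambda!}.$$
Redirecting some $x\in\Lambda$ to a new element shows that $N_{\Lambda\setminus\{x\}}\ge(n^{0.9}-3d)N_\Lambda$. Hence
$$\pi(\Lambda)\le\frac{2d}{n^{0.9}-3d}\,\pi(\Lambda\setminus\{x\})\le n^{-1/3}\pi(\Lambda\setminus\{x\}).$$

Suppose $|\Lambda|\le n^{1/3}$. Then each path has at most $10d/\log n+n^{1/3}+2\le n/(80d)$ elements. By Lemma 6.1, each such $\Lambda$ contributes at least $\pi(\Lambda)/2$. Together they contribute at least $\pi(\emptyset)/2$.

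By the first part of Lemma 6.1, the remaining sets contribute in absolute value at most
$$\exp(54d^2/n)\,\pi(\emptyset)\sum_{\lambda>n^{1/3}}\binom d\lambda n^{-\lambda/3}\ \le\ n\,\pi(\emptyset)\sum_{\lambda>n^{1/3}}\big(3dn^{-2/3}\big)^\lambda .$$
For large $n$ this is at most $\pi(\emptyset)/2$. ∎

With Lemma 3.1, this completes the proof of Theorem 2.1.

## 7. The lower bounds for SA+Squares and Lasserre

**Theorem 7.1.** *Let $d,t\ge1$ and $n\ge10^8td^2$. There is a $(2d,2t)$-valuation such that $\mathsf{val}(g^2)\ge0$ for every $g$ of degree at most $d$ and witness degree at most $t$.*

Since $Tg^2=(Tg)^2$, this rules out derivations of $-1\succeq^+0$ with degree $d$ and witness degree $t$. Taking $t=d$ and using (5.2) does the same for the binary encoding. The lower bounds of Theorem 2.2 then follow from Lemma 3.1.

Our valuation will average $C_\sigma$ over a random composition $\sigma$, which we describe first.

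### 7.1. Random compositions

Define $u_j$ and $f_j$ by
$$U(z)=\sum_{j\ge0}u_jz^j=(1-z)^{-1/2},\qquad\sum_{j\ge1}f_jz^j=1-\sqrt{1-z}.$$
Thus $u_j=\binom{2j}j4^{-j}$ and $f_j=u_{j-1}/(2j)$. We use the standard bounds $u_j\ge1/(2\sqrt{j+1})$ and, for $j\ge1$, $u_j\le1/\sqrt j$.

As $U=1/(1-\sum_jf_jz^j)$, the formula
$$\mu_L(\sigma)=\frac1{u_L}\prod_if_{\sigma_i}$$
defines a probability distribution on compositions of $L$. Under $\mu_N$, the first part equals $x$ with probability
$$q(x)=f_xu_{N-x}/u_N,$$
and the remaining parts then have distribution $\mu_{N-x}$.

The next lemma is the known sampling consistency of these distributions [11, 15]. We include its short proof. For a composition $\beta=(\beta_1,\dots,\beta_s)$ with sum $|\beta|$, let
$$Q_\beta(\sigma)=\sum_{i_1<\dots<i_s}\ \prod_{j=1}^s\binom{\sigma_{i_j}}{\beta_j}.$$

**Lemma 7.2.** *For all $L\ge0$, $\ \mathbb E_{\sigma\sim\mu_L}Q_\beta(\sigma)=\mu_{|\beta|}(\beta)\binom L{|\beta|}$.*

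*Proof.* For $b\ge1$, differentiation gives $\sum_jf_j\binom jbz^j=f_bz^b(1-z)^{1/2-b}$. Marking the $s$ chosen parts, we find
$$\sum_Lu_L\,\mathbb E_{\mu_L}[Q_\beta]\,z^L=U^{s+1}\prod_jf_{\beta_j}z^{\beta_j}(1-z)^{1/2-\beta_j}=\Big(\prod_jf_{\beta_j}\Big)z^{|\beta|}(1-z)^{-1/2-|\beta|}.$$
Compare this with $\sum_Lu_L\binom Lbz^L=u_bz^b(1-z)^{-1/2-b}$ at $b=|\beta|$. ∎

**Lemma 7.3.** *For a structure with at most $k$ elements and a fixed typing as in Section 5.2, the entries of*
$$\overline W(L)=\mathbb E_{\sigma\sim\mu_L}\,R\,W(\sigma)$$
*are polynomials of degree at most $k$ in $L\ge0$.*

*Proof.* Put $Y=K-I$. Lemma 5.3 gives $R^2=R$, so $RK^xR=R+\sum_{b\ge1}\binom xbRY^bR$. Multiplying these expansions, we get
$$R\,W(\sigma)=\sum_\beta Q_\beta(\sigma)\;RY^{\beta_1}R\cdots Y^{\beta_s}R .$$
The matrix $Y$ is strictly upper triangular and $R$ is upper triangular. So the summands with $|\beta|>k$ vanish. Now apply Lemma 7.2. ∎

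**Lemma 7.4.** *Let $m\ge1$ and $N\ge(300m)^2$. If a polynomial $p$ of degree at most $m$ is non-negative on $[N]$, then*
$$p(0)+\sum_{x=1}^Nq(x)p(x)\ge0 .$$

*Proof.* We may assume $p(0)<0$. Put $G(x)=(p(x)-p(0))/x$, which is positive on $[N]$. Let $\Gamma$ be the maximum of $|G|$ on the real interval $[0,N]$. Then $\Gamma\ge G(1)\ge|p(0)|$.

Substitute $x=N\sin^2\varphi$. Then $G$ becomes a trigonometric polynomial of degree at most $2m$, bounded by $\Gamma$. By Bernstein's inequality [22, §1.22], its derivative is bounded by $2m\Gamma$. So $|G|\ge\Gamma/2$ on a subinterval of $[0,\pi/2]$ of length $1/(4m)$.

Let $A$ be the set of integers $x\ge4$ in the corresponding subinterval of $[0,N]$. For $x\in A$ we have $p(x)\ge x\Gamma/2-\Gamma\ge x\Gamma/4$.

The $\varphi$-length of $[x-1,x]$ is
$$\lambda(x)=\int_{x-1}^x\frac{dy}{2\sqrt{y(N-y)}}\le\frac2{\sqrt{x(N-x+1)}}\le\frac2{\sqrt N}.$$
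The intervals $[x-1,x]$ with $x\in A$, together with at most four more such unit intervals, cover our subinterval. So $\sum_{x\in A}\lambda(x)\ge\frac1{4m}-\frac8{\sqrt N}$. Also
$$x\,q(x)=\frac{u_{x-1}u_{N-x}}{2u_N}\ge\frac{\sqrt N}{8\sqrt{x(N-x+1)}}\ge\frac{\sqrt N}{16}\lambda(x).$$
Therefore
$$\sum_{x=1}^Nq(x)p(x)\ge\frac{\Gamma\sqrt N}{64}\Big(\frac1{4m}-\frac8{\sqrt N}\Big)\ge\Gamma\ge|p(0)|.\qquad∎$$

### 7.2. Proof of Theorem 7.1

Put $k=6d$, $D=2t+2$ and $N=\lfloor n/D\rfloor$. Then $N\ge(600k)^2$.

We may assume $n=ND$. Otherwise we place the surplus elements above all the others, in a fixed order and all pointing to element $1$, and compose the valuation with this restriction.

By Lemma 5.4, $C=\mathbb E_{\sigma\sim\mu_N}C_\sigma$ is a $(k,2t)$-count. Let $\mathsf{val}$ be its valuation. Suppose, for a contradiction, that the form $\mathsf{val}(gg')$ is not positive semidefinite on polynomials of degree at most $d$ and witness degree at most $t$.

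**Step 1: symmetry.** In the monomial basis, the matrix of this form commutes with permutations of $[n]$. So does the orthogonal projection onto the sum of its negative eigenspaces. Some monomial has a non-zero projection $g$. Let $S$ be the set of indices of that monomial. Then $|S|\le2d$, $\mathsf{val}(g^2)<0$, and $g$ is invariant under all permutations that fix $S$ pointwise.

**Step 2: flags.** A *flag* is a structure containing $S$, up to isomorphisms that fix $S$ pointwise. Replace each monomial of $g$ by the formal sum of the structures that match it, on its indices together with $S$. We get a combination $\sum c_\Delta\Delta$. By invariance, $c_\Delta$ depends only on the flag of $\Delta$.

Call a structure a *union* of $\Delta$ and $\Delta'$ if its elements and pointers are exactly those occurring in either, and its order extends both. For a flag $G$, let $\gamma_G$ be the sum of $c_\Delta c_{\Delta'}$ over all pairs of which a fixed copy of $G$ is a union. If $\gamma_G\ne0$, then $G$ has at most $k$ elements and $2t$ pointers.

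A flag $G$ has $(n-|S|)_{|G|-|S|}$ copies on subsets of $[n]$. So (5.1) gives
$$(n)_{|S|}\,\mathsf{val}(g^2)=\sum_G\gamma_GC(G).\tag{7.1}$$

For any structure $X$ and injection $\theta:S\to X$, let $[F,X]_\theta$ count the embeddings of the flag $F$ that extend $\theta$. Put $h(X,\theta)=\sum_Fc_F[F,X]_\theta$. Sorting pairs of embeddings by the union of their images, we get
$$h(X,\theta)^2=\sum_G\gamma_G[G,X]_\theta.\tag{7.2}$$
This holds whatever the size of $X$.

For an expression $E$ in the matrices of Section 5.2, write
$$\langle E\rangle=\sum_G\gamma_G\sum_{\text{typings of }G}E_{0,|G|}.$$
The right side of (7.1) is $\langle\overline W(N)\rangle$. We shall show that it is non-negative.

**Step 3: placing $S$.** Let $K_\circ,J_\circ,R_\circ$ be defined like $K,J,R$, with the extra rule that no element of $S$ may be placed. The proof of Lemma 5.3 applies unchanged. The block forms then give
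$$R_\circ R=R,\qquad R_\circ R_\circ=R_\circ .\tag{7.3}$$
For a composition $\tau$, possibly empty, define
$$\Phi(x,\tau)=\langle R_\circ K^xR\,W(\tau)\rangle,\qquad\Psi(x,\tau)=\langle R_\circ K_\circ^{x-1}KR\,W(\tau)\rangle .$$

**Claim 7.5.** *For every $\tau$:*

1. *$\Phi(x,\tau)\ge\Psi(x,\tau)\ge0$ for all integers $x\ge1$;*
2. *$\Psi(0,\tau)\ge\langle R_\circ W(\tau)\rangle$.*

*Proof.* Let $X=X(a,(x,\tau))$ with $a,x\ge1$, so that the first bundle has $x$ blocks. We sum (7.2) over three nested sets of injections $\theta$.

| $\theta$ avoids | $\sum_\theta h(X,\theta)^2$ |
|---|---|
| the spare blocks | $\langle J_\circ^aR_\circ\,K^xR\,W(\tau)\rangle$ |
| these and the next $x-1$ blocks | $\langle J_\circ^aR_\circ\,K_\circ^{x-1}KR\,W(\tau)\rangle$ |
| these and the whole first bundle | $\langle J_\circ^aR_\circ\,K_\circ^xR_\circ\,W(\tau)\rangle$ |

Describe each $\theta$ by positions counted from the top of $X$. Then none of the three sets depends on $a$.

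Fix $x$ and a $\theta$ in the first set. Each $[F,X]_\theta$ is a sum over typings of entries of $J_\circ^aR_\circ E_\theta$, where $E_\theta$ counts the runs through the non-spare blocks that agree with $\theta$. The matrix $E_\theta$ does not depend on $a$, so $h(X,\theta)$ is a real polynomial in $a$. The identities in the table therefore persist at $a=0$. There $\Phi(x,\tau)$ is a sum of squares of real numbers, and $\Psi(x,\tau)$ is a part of that sum. This proves (1).

The second and third sets do not depend on $x$ either. For $\theta$ in the second set, $[F,X]_\theta$ is a sum of entries of $J_\circ^aR_\circ K_\circ^{x-1}E'_\theta$, with $E'_\theta$ independent of $a$ and $x$. So $h(X,\theta)$ is a real polynomial in both variables, and we may put $a=x=0$. The second row then writes $\Psi(0,\tau)$ as a sum of squares. The third row is a part of that sum, and by (7.3) it equals $\langle R_\circ W(\tau)\rangle$. This proves (2). ∎

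**Step 4: extrapolation.** Put
$$\Phi(x)=\langle R_\circ K^x\,\overline W(N-x)\rangle,\qquad\Psi(x)=\langle R_\circ K_\circ^{x-1}K\,\overline W(N-x)\rangle .$$
By Lemma 7.3, these are polynomials of degree at most $2k$. For integers $0\le x\le N$, they are the averages of $\Phi(x,\tau)$ and $\Psi(x,\tau)$ over $\tau\sim\mu_{N-x}$.

Let $p=\Phi-\Psi$. By Claim 7.5(1), $0\le p\le\Phi$ on $[N]$. Using Claim 7.5(2), and then conditioning on the first part of $\sigma$, we get
$$\Psi(0)\ \ge\ \mathbb E_{\sigma\sim\mu_N}\langle R_\circ W(\sigma)\rangle\ =\ \sum_{x=1}^Nq(x)\Phi(x)\ \ge\ \sum_{x=1}^Nq(x)p(x).$$
By (7.3), $\langle\overline W(N)\rangle=\Phi(0)$. Lemma 7.4 with $m=2k$ now gives
$$\langle\overline W(N)\rangle=p(0)+\Psi(0)\ \ge\ p(0)+\sum_{x=1}^Nq(x)p(x)\ \ge\ 0 .$$
By (7.1), this contradicts $\mathsf{val}(g^2)<0$. ∎

## 8. Final remarks

One gap remains in our results. For the binary encoding in SA+Squares and Lasserre, our bounds differ by a factor of $(\log n)^{1/3}$. We expect the upper bound to be the right one. In SA we could handle partly read pointers one term at a time, but we do not know how to control them inside a square.

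A second question concerns the Ordering Principle on a graph, where each vertex must have a smaller neighbour. If the graph has bounded degree, we may substitute for $w_{i,j}$ the term saying that $i$ is the first smaller neighbour of $j$. Theorem 4.2 then gives SA rank $O(\sqrt n)$ and Lasserre degree $O(n^{1/3})$. Potechin [17] notes that his lower bound does not apply to expanders, and we now see that it cannot hold for those of bounded degree. Do such expanders attain our upper bounds?

Finally, for the Ordering Principle, unique witnesses reduce the degree only polynomially. It would be interesting to characterise the first-order principles for which they reduce the SA rank from polynomial to constant.
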